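\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{On oblivious linear regression below the well-spread threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

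\begin{document}
\maketitle

\begin{abstract}
We study linear regression $\bm y=X\beta^*+\bm\eta$ with a fixed design $X\in\R^{n\times d}$ and independent symmetric noise, where each noise entry is guaranteed to lie in $[-1,1]$ only with probability $\alpha$. The Huber estimator attains the optimal squared error $O(d/(\alpha^2n))$ when the design is $\Omega(d/\alpha^2)$-spread, which requires $n\gtrsim d/\alpha^2$. Chen and d'Orsi asked what can be achieved below this threshold, and whether it can be achieved efficiently.

We construct designs on which a polynomial-time estimator attains the optimal error as soon as
\[
n\gtrsim \frac d\alpha\log\frac e\alpha+\frac1{\alpha^2}.
\]
We also prove that no design and no estimator, efficient or not, attains it with asymptotically fewer observations. So when the design can be chosen, this is the sample complexity of oblivious regression at the optimal rate, and there is no computational gap.

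The main tool is a test for symmetry about four centers at once. Its power comes from the transience of random walk in three dimensions.
\end{abstract}

\section{Introduction}

Robust regression with a fixed design is usually analyzed under the assumption that no vector in the column span of the design is nearly sparse.

\begin{definition}[Well-spreadness]
A matrix with $n$ rows is \emph{$m$-spread} if every vector $v$ in its column span satisfies $\norm{v_{[n]\setminus S}}\ge\Omega(1)\cdot\norm v$ for all $S\subseteq[n]$ with $|S|\le m$.
\end{definition}

This condition plays the role of minimum distance for error correction over the reals \cite{CT05,GLW08}. It also appears in the guarantees for the following model, in which almost all observations may be outliers.

\paragraph{Oblivious regression.}
Call a random vector $\bm\eta$ \emph{$\alpha$-oblivious} if its entries are independent and symmetric about $0$, and $\Pr(|\bm\eta_i|\le1)\ge\alpha$ for all $i$. The laws of the entries are unknown. They need not be identical, need not have moments, and may be chosen with knowledge of the design. An index $i$ with $|\bm\eta_i|\le 1$ is an \emph{inlier}.

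\begin{problem}[Oblivious linear regression]\label{prob}
Given $X\in\R^{n\times d}$ with $X^\top X=n\cdot\Id$, and $\bm y=X\beta^*+\bm\eta$ with $\alpha$-oblivious noise $\bm\eta$, find $\hat\beta$ for which $\norm{\hat\beta-\beta^*}^2$ is small.
\end{problem}

Gaussian noise of standard deviation $\Theta(1/\alpha)$ is $\alpha$-oblivious, so the error cannot be of smaller order than $d/(\alpha^2n)$. Following \cite{TJSO14,BJKK17,SBRJ19}, d'Orsi, Novikov and Steurer \cite{dNS21} showed that the Huber estimator attains this rate on $\Omega(d/\alpha^2)$-spread designs. Chen and d'Orsi \cite{Cd22} showed that some condition on the design is needed: there are $\Omega(\max\{d/\alpha,\log(d)/\alpha^2\})$-spread designs on which every estimator has unbounded error. They left open what happens on other designs of spreadness $o(d/\alpha^2)$, both statistically and computationally.

An estimator that knew the inliers would need only about $d/\alpha$ observations. There are reasons to suspect that efficient estimators need $d/\alpha^2$. For Gaussian designs with noiseless inliers, Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{DGKLP25} prove a statistical query lower bound of $\tilde\Omega(\sqrt d/\alpha^2)$ and conjecture that the truth is $\Omega(d/\alpha^2)$. Compton and Schramm \cite{CS26} show that convex M-estimators cannot recover the parameter exactly when there are far fewer than $\sqrt{nd}$ noiseless observations, which is the same boundary. This leads to the following question.

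\begin{quote}
\emph{Is $d/\alpha^2$ a barrier for oblivious regression itself, or only for particular designs and estimators? If it can be crossed, where does the true threshold lie, and can it be reached in polynomial time?}
\end{quote}

\subsection{Results}

\paragraph{An efficient estimator below the threshold.}
Our main result shows that the barrier can be crossed at no cost in accuracy.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $d\ge3$ and $n\ge Cd$ there exist a matrix $X\in\R^{n\times d}$ and a polynomial-time estimator $\hat\beta=\hat\beta(y,\alpha)$ with the following properties.
\begin{enumerate}
\item $X^\top X=n\cdot\Id$, and $X$ is $\Omega(n)$-spread.
\item Suppose that $\alpha\in(0,1]$ satisfies
\begin{equation}\label{eq:threshold}
n\ge C\Big(\frac d\alpha\log\frac e\alpha+\frac1{\alpha^2}\Big).
\end{equation}
Then for every $\beta^*\in\R^d$ and every $\alpha$-oblivious $\bm\eta$, with probability at least $0.99$,
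\[
\norm{\hat\beta-\beta^*}^2\le C\,\frac{d}{\alpha^2n}.
\]
\end{enumerate}
A randomized polynomial-time procedure produces such a design and estimator with probability at least $0.9$.
\end{theorem}

One fixed matrix works for all $\alpha$, all parameter vectors and all noise laws. About half of its rows are independent Gaussian vectors. The others come in $O(d)$ blocks, and the rows of each block lie in a random three-dimensional subspace.

For $\alpha=1/d$, the number of observations drops from $d^3$ to $d^2\log d$. When $d\log(e/\alpha)\le1/\alpha$, it is $O(1/\alpha^2)$, the same order as for estimating a single location parameter.

\paragraph{A matching lower bound.}
Both terms in \eqref{eq:threshold} are necessary, including the logarithm.

\begin{theorem}\label{thm:lower}
For every $M\ge1$ there is $c>0$ such that the following holds. Suppose that $\alpha\le c$ and
\[
n\le c\Big(\frac d\alpha\log\frac1\alpha+\frac1{\alpha^2}\Big).
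\]
Then for every $X\in\R^{n\times d}$ with $X^\top X=n\cdot\Id$ and every estimator, there are $\beta^*$ and an $\alpha$-oblivious $\bm\eta$ such that $\norm{\hat\beta-\beta^*}^2>Md/(\alpha^2n)$ with probability at least $1/3$.
\end{theorem}

\paragraph{Consequences.}
The first consequence concerns consistency on poorly spread designs.

\begin{corollary}\label{cor:spread}
Let $d\ge 3$ and $n\ge m\ge C(\frac d\alpha\log\frac e\alpha+\frac1{\alpha^2})$. There is an $\Omega(m)$-spread design with $X^\top X=n\cdot\Id$ whose entire column span is supported on $m$ coordinates, and on which a polynomial-time estimator has squared error $O(d/(\alpha^2n))$ with probability $0.99$.
\end{corollary}

Thus efficient consistent estimation is possible on designs in which \emph{every} direction is as poorly spread, up to a factor $\log(e/\alpha)$, as the spreadness for which \cite{Cd22} prove impossibility. The result also carries over to sparse regression, for which \cite{dLNNST21} use on the order of $k\log(d)/\alpha^2$ observations.

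\begin{corollary}\label{cor:sparse}
Let $1\le k\le d$, let $k'=k\log(ed/k)$, and suppose $n\gtrsim\frac{k'}\alpha\log\frac e\alpha+\frac1{\alpha^2}$. There is a design with $\frac23n\norm v^2\le\norm{Xv}^2\le\frac43n\norm v^2$ for all $2k$-sparse $v$, on which every $k$-sparse $\beta^*$ can be estimated in polynomial time, with squared error $O(k'/(\alpha^2n))$ and success probability $0.99$.
\end{corollary}

Our results concern designs that we are free to choose. They do not determine the spreadness that suffices for \emph{all} designs, and they do not contradict the conjecture of \cite{DGKLP25} about Gaussian designs. The exponent of our running time is a large constant, which we have not tried to optimize.

\subsection{Organization}
Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:back} collects the known results that we use. Section~\ref{sec:inner} treats regression in three dimensions. Section~\ref{sec:outer} builds on it to prove Theorem~\ref{thm:main} and its corollaries. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Appendix~\ref{app} verifies the properties of Gaussian matrices needed for the design.

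\section{Techniques}\label{sec:tech}

\subsection{What few observations reveal}

Consider a regression problem in $\R^3$ with slightly more than $1/\alpha$ observations. We cannot hope to estimate the parameter. For any two candidates, the noise in each row can be spread over an arithmetic progression of length about $1/\alpha$ through the two predicted values. The observation is then almost symmetric about both, and telling them apart takes $1/\alpha^2$ rows. This is the mechanism behind the $\log(d)/\alpha^2$ bound of \cite{Cd22}.

\paragraph{Four centers of symmetry.}
Our starting point is that the noise cannot do this for many candidates at once. Reflections about two points of the line generate translations by a copy of $\Z$. Reflections about four generic points generate translations by a copy of $\Z^3$.

Think of the square root of the noise distribution as a unit vector on this lattice, with value $\sqrt\alpha$ at the origin. Its Dirichlet energy measures how far the distribution is from having all the symmetries. On $\Z$ the energy can be as small as $\alpha^2$. On $\Z^3$ it is at least of order $\alpha$, because random walk is transient. So roughly $1/\alpha$ rows should suffice to rule out one of any four affinely independent candidates. The candidates that remain must then lie in a plane.

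\paragraph{An explicit test.}
For any positive function $h$, the quantity $2h(y)/(h(y)+h(2a-y))$ has mean one under every law symmetric about $a$. A large product of such quantities is therefore evidence against the center $a$, whatever the individual noise laws are. We choose $h$ to be a Green potential of the walk generated by the four reflections, with a source at one of the candidates. Each observation near that candidate then raises the sum of the four log-products, so one of the four must be rejected.

To obtain the optimal error, we also place a sink between two of the candidates. If both nearly minimize the Huber loss and are far apart, then few observations lie between them, so the sink costs little. This yields a dichotomy. Either the three-dimensional parameter is located to the optimal accuracy, or we learn a plane containing it, to \emph{better} accuracy and with very small failure probability.

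\subsection{From planes to the parameter vector}

Block $b$ of our design observes a random projection $A_b\beta^*\in\R^3$. If most blocks return points, an $\ell_1$ regression finishes the job. If most return planes, each of these gives one linear equation in $\beta^*$. The adversary influences which equation we get, so the system can be singular. However, a three-dimensional space of solutions would map onto $\R^3$ in most blocks, so at most two directions are left undetermined. Two medians on fresh rows resolve them. This last step is the only one that needs $1/\alpha^2$ observations, and its cost does not grow with $d$.

\paragraph{Origins of the ingredients.}
The two-level structure is that of a concatenated code \cite{For66}. In coding terms, $\alpha=\sqrt{d/n}$ is the Johnson bound and $\alpha=d/n$ is list-decoding capacity \cite{GR08}. Confining the message to a small subspace comes from linear-algebraic list decoding \cite{GW13}, and our outer code is a real analogue of a subspace design \cite{GX13}. The $\ell_1$ step follows \cite{CT05}, and the descent in Section~\ref{sec:outer} uses geometric step sizes as in \cite{Gof77}. Building estimators from tests goes back to Le Cam and Birg\'e \cite{Bir83}. Products of mean-one factors are standard tests of symmetry \cite{RRLK20}, and comparing $h$ with its average under a Markov operator is the device in the Donsker--Varadhan variational formula \cite{DV75}.

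\section{Background}\label{sec:back}

\subsection{Notation}
Logarithms are natural, $\norm\cdot$ is the Euclidean or operator norm, and $\sigma_{\min}$ is the least singular value. A Gaussian matrix has independent $N(0,1)$ entries. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. Polynomial time means a number of real arithmetic operations polynomial in $n$, $d$ and $\log(2+\norm y_\infty)$. We treat eigenvector computations and convex programs as exact; inverse-polynomial additive accuracy is enough wherever they occur.

\subsection{Known results}

\begin{theorem}[{\cite[Theorem 1.2 and Remark 1.3]{dNS21}}]\label{thm:huber}
There is an absolute constant $C'$ with the following property. Suppose that $\norm{v_S}\le0.9\norm v$ for all $v$ in the column span of $W\in\R^{n\times d}$ and all $|S|\le C'd/\alpha^2$. Given $W\beta^*+\bm\eta$ with $\alpha$-oblivious noise, the Huber estimator satisfies $\norm{W(\hat\beta-\beta^*)}^2\lesssim d/\alpha^2$ with probability at least $0.99$. It is computable in polynomial time.
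\end{theorem}

The next fact combines the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL96} with Warren's bound on sign patterns \cite{War68,GJ95}.

\begin{fact}[Uniform convergence]\label{fact:vc}
Let $\bm x_1,\dots,\bm x_n$ be i.i.d., and let $(E_\vartheta)$ be a family of sets indexed by $\vartheta$ in a subset of $\R^k$, where $k\le n$. Suppose that for each $x$, whether $x\in E_\vartheta$ is determined by the signs of at most $s$ polynomials in $\vartheta$ of degree at most $D$. Then, except with probability $(O(sDn/k))^ke^{-\delta^2n/32}$, the empirical frequency of every $E_\vartheta$ is within $\delta$ of its probability.
\end{fact}

\begin{fact}[Gaussian matrices \cite{DS01,Ede88}]\label{fact:gauss}
An $n\times d$ Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. A $3\times3$ Gaussian matrix satisfies $\Pr(\sigma_{\min}\le t)\lesssim t$.
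\end{fact}

\begin{fact}[Brascamp--Lieb inequality \cite{BL76,Bal89}]\label{fact:bl}
Let $u_i\in\R^d$ be unit vectors and let $\lambda>0$ satisfy $\lambda\sum_iu_iu_i^\top\preceq\Id$. For $\bm g\sim N(0,\Id)$ and measurable $f_i\ge0$,
\[
\E\prod_if_i(\ip{u_i,\bm g})\le\prod_i\Big(\E f_i(\ip{u_i,\bm g})^{1/\lambda}\Big)^{\lambda}.
\]
\end{fact}

\section{Regression in three dimensions}\label{sec:inner}

Throughout this section $\ell\ge3$, $L=\log\ell$, and $Z\in\R^{\ell\times3}$ has rows $z_1,\dots,z_\ell$. We observe
\[
\bm y_i=\ip{z_i,\theta}+\bm\eta_i,\qquad i\in[\ell],
\]
where $\theta\in\R^3$ is unknown and $\bm\eta$ is $\alpha$-oblivious. The theorem below applies to \emph{regular} matrices. These are defined in Section~\ref{sec:good}, where we show that a Gaussian matrix is regular with high probability.

\begin{theorem}[A point or a plane]\label{thm:inner}
For every $\eps>0$ there is $C_\eps$ such that the following holds. Let $Z$ be regular, suppose $\alpha\ell\ge C_\eps L$, and put
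\[
R=\max\Big\{1,\frac{C_\eps}{\alpha\sqrt\ell}\Big\}.
\]
An algorithm running in time $\ell^{O(1)}$ outputs either a point or an affine plane in $\R^3$, such that:
\begin{enumerate}
\item the probability that it outputs a point at distance more than $2R$ from $\theta$ is at most $\eps$;
\item the probability that it outputs a plane at distance more than $2R/L$ from $\theta$ is at most $1/\ell$.
\end{enumerate}
\end{theorem}

The hypothesis forces $\ell\ge C_\eps$, so we may assume that $\ell$ is large.

\subsection{The reflection walk}\label{sec:good}

Put
\[
\phi(r)=\max\{0,1-|r|/2\},\qquad \psi(r)=\max\{-1,\min\{1,r\}\}.
\]
Let $\Gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$ be an affinely independent quadruple in $\R^3$. For $j=1,2,3$, let $\rho_j$ be the distance from $\gamma_j$ to the affine span of $\gamma_0,\dots,\gamma_{j-1}$.

For a vector $z\in\R^3$, write $a_j=\ip{z,\gamma_j}$ and $t_j=a_j-a_0$. If $t_1\ne0$, define functions on the real line by
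\[
\omega(y)=\frac{\psi(y-a_0)-\psi(y-a_1)}{t_1},\qquad g(y)=\phi(y-a_0)-\omega(y).
\]
The function $\omega$ is the convolution of $\mathbf 1_{[-1,1]}$ with the uniform distribution on the interval between $a_0$ and $a_1$. So $\omega\ge0$, and $\omega$ and $\phi$ both have integral $2$. Finally, set
\[
(Pf)(y)=\frac14\sum_{j=0}^3f(2a_j-y),\qquad S_T=\sum_{s=0}^{T-1}P^sg.
\]

\begin{definition}[Good rows]
The vector $z$ is \emph{$K$-good} for $\Gamma$ if $|t_1|\ge\rho_1/100$ and $\norm{S_T}_\infty\le K$ for all $1\le T\le\ell$.
\end{definition}

These functions have short descriptions. Translate so that $a_0=0$. A composition of at most $\ell$ of the four reflections has the form $y\mapsto\pm y+2\ip{k,t}$, where $k\in\Z^3$ and $\norm k_1\le\ell$. Hence $S_T$ is a linear combination of the $O(\ell^3)$ functions $g(\pm y+2\ip{k,t})$. The coefficients do not depend on $t$ and can be computed by dynamic programming. In particular, $S_T$ is continuous, compactly supported and piecewise linear with $O(\ell^3)$ breakpoints. We can evaluate it, and decide goodness, in time $\ell^{O(1)}$.

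The following lemma is where transience enters.

\begin{lemma}\label{lem:green}
There is an absolute constant $C_1\ge 1$ such that the following holds. Suppose that $\rho_1\ge1$ and $K\ge C_1(1+L/\rho)$, where $\rho=\min\{\rho_1,\rho_2,\rho_3\}$. Then $\bm z\sim N(0,\Id_3)$ is $K$-good for $\Gamma$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Write $\hat f(\xi)=\int f(y)e^{-i\xi y}\,dy$. For real $f$, the transform of $f(2a_j-\cdot)$ is $e^{-2i\xi a_j}\overline{\hat f(\xi)}$. Therefore
\[
|\widehat{P^sg}(\xi)|=\lambda(\xi)^s|\hat g(\xi)|,\qquad\text{where }\lambda(\xi)=\frac14\Big|\sum_{j=0}^3e^{2i\xi a_j}\Big|.
\]
Four complex numbers $w_j$ of modulus one satisfy $16-|\sum_jw_j|^2=\sum_{j<j'}|w_j-w_{j'}|^2$. Keeping the pairs with $j=0$ gives
\[
1-\lambda(\xi)\ge\frac{1-\lambda(\xi)^2}2\ge\frac{\mu(\xi)^2}8,\qquad\text{where }\mu(\xi)=\max_{1\le j\le3}|\sin(\xi t_j)|.
\]
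By Fourier inversion and summation of the geometric series, for all $T\le\ell$,
\begin{equation}\label{eq:fourier}
\norm{S_T}_\infty\lesssim\int_\R|\hat g(\xi)|\,\min\{\ell,\mu(\xi)^{-2}\}\,d\xi.
\end{equation}

Let $\mathcal E$ be the event $\rho_1/100\le|t_1|\le3\rho_1$. Since $t_1\sim N(0,\rho_1^2)$, we have $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$,
\begin{equation}\label{eq:ghat}
|\hat g(\xi)|\lesssim\min\{\rho_1|\xi|,\ 1,\ \xi^{-2}\}.
\end{equation}
The first two bounds hold because $g$ has integral zero, has $L_1$ norm at most $4$, and is supported within $5\rho_1$ of $a_0$. The third holds because each of $\phi$ and $\omega$ is twice the convolution of two uniform densities on intervals of length at least $1/100$.

\emph{Low frequencies.} On $\mathcal E$, if $|\xi|\le1/\rho_1$ then $|\xi t_1|\le3<\pi$, so $\mu(\xi)\gtrsim\rho_1|\xi|$. This range contributes to \eqref{eq:fourier} at most a constant times
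\[
\frac1{\rho_1}\int_0^1s\min\{\ell,s^{-2}\}\,ds\lesssim\frac L{\rho_1}.
\]

\emph{High frequencies.} Fix $|\xi|>1/\rho_1$ and $s\in(0,1]$. Given $t_1,\dots,t_{j-1}$, the variable $t_j$ is Gaussian with standard deviation $\rho_j$. The set $\{t:|\sin(\xi t)|\le s\}$ consists of intervals of length at most $\pi s/|\xi|$, repeated with period $\pi/|\xi|$. As the Gaussian density is unimodal,
\[
\Pr\big(|\sin(\xi t_j)|\le s\mid t_1,\dots,t_{j-1}\big)\lesssim s\Big(1+\frac1{|\xi|\rho_j}\Big).
\]
Put $b=\min\{1,|\xi|\rho\}$. Multiplying the three bounds gives $\Pr(\mu(\xi)\le s)\lesssim s\min\{1,s^2/b^2\}$. Hence
\[
\E\,\mu(\xi)^{-2}=1+\int_0^12s^{-3}\,\Pr(\mu(\xi)\le s)\,ds\lesssim\frac1b.
\]
By \eqref{eq:ghat}, the expectation of $\mathbf 1_{\mathcal E}$ times the contribution of this range is at most a constant times
\[
\int_0^\infty\min\{1,\xi^{-2}\}\min\Big\{\ell,\ 1+\frac1{\xi\rho}\Big\}\,d\xi\lesssim1+\frac L\rho,
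\]
where we split the integral at $1/\ell$ and at $1$. Markov's inequality completes the proof.
\end{proof}

\begin{definition}[Regular matrices]
A matrix $Z\in\R^{\ell\times3}$ is \emph{regular} if:
\begin{enumerate}
\item[(Z1)] $\sum_i\norm{z_i}^2\le4\ell$;
\item[(Z2)] every $3\times3$ submatrix of $Z$ has $\sigma_{\min}\ge\ell^{-4}$;
\item[(Z3)] for every $\Gamma$ and $K$ as in Lemma~\ref{lem:green}, at least $\ell/2$ rows are $K$-good for $\Gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
An $\ell\times3$ Gaussian matrix is regular with probability $1-o(1)$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Property (Z1) follows from Chebyshev's inequality, and (Z2) from Fact~\ref{fact:gauss} and a union bound.

For (Z3), consider the sets
\[
\{z:\ |t_1|\ge r\text{ and }\norm{S_T}_\infty\le K\text{ for all }T\le\ell\},
\]
indexed by $(\Gamma,r,K)\in\R^{14}$ with $r>0$. After translating so that $a_0=0$, the possible breakpoints of the functions $S_T$ are $O(\ell^3)$ affine functions of $t\in\R^3$. Their order, including ties, is determined by the signs of $O(\ell^6)$ affine functions of $t$. So only $\ell^{O(1)}$ orders occur. For each order, the value of $t_1S_T$ at each breakpoint is a polynomial of degree at most two in $t$, and $\norm{S_T}_\infty$ is attained at a breakpoint.

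Thus membership is determined by the signs of $\ell^{O(1)}$ polynomials of degree at most two in $(t,r,K)$. For fixed $z$, the vector $t$ is linear in $\Gamma$. Fact~\ref{fact:vc} with $\delta=0.4$ and Lemma~\ref{lem:green} now give (Z3), with failure probability $\ell^{O(1)}e^{-\Omega(\ell)}$.
\end{proof}

\subsection{The algorithm}

\paragraph{Candidates.}
A \emph{label} is a pair $(S,q)$, where $S$ is a set of three rows and $q\in[-1,1]^3\cap\ell^{-8}\Z^3$. Its \emph{candidate} is $Z_S^{-1}(y_S-q)$. There are at most $\ell^{28}$ labels. Call a candidate \emph{correct} if it is within $\ell^{-4}$ of $\theta$. By (Z2), a correct candidate exists whenever there are at least three inliers.

\paragraph{Tests.}
Call a quadruple $\Gamma$ of candidates \emph{wide} if $\rho_1\ge R$ and $\rho_2,\rho_3\ge R/L$. Put
\[
K=C_1(1+L^2/R).
\]
For a wide $\Gamma$, let $G$ be the set of rows that are $K$-good for it. By (Z3), $|G|\ge\ell/2$. For $i\in G$, add a subscript $i$ to the objects defined above from $z=z_i$, and set
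\[
h_i=2K+\frac1\ell\sum_{T=1}^\ell S_{i,T},\qquad
e_{ij}(y)=\frac{2h_i(y)}{h_i(y)+h_i(2a_{ij}-y)}\quad(0\le j\le3).
\]
Then $K\le h_i\le3K$ and $1/2\le e_{ij}\le3/2$. Define the statistics
\[
\Lambda_j=\sum_{i\in G}\log e_{ij}(y_i),\qquad \Phi=\sum_{i\in G}\phi(y_i-a_{i0}).
\]
The quadruple \emph{rejects} $\gamma_j$ if $\Lambda_j>120L$. It also rejects $\gamma_0$ if $\Phi<\alpha\ell/16$. A \emph{survivor} is a candidate that no wide quadruple rejects.

\paragraph{Output.}
Let $B=1+\sqrt{8/\eps}$. Call $\gamma$ \emph{balanced} if
\[
\Big\lVert\sum_{i=1}^\ell\psi(y_i-\ip{z_i,\gamma})\,z_i\Big\rVert\le B\sqrt\ell.
\]
Suppose there are two balanced survivors $\gamma_0,\gamma_1$ at distance at least $R$. Then choose a survivor $\gamma_2$ farthest from the line through them, and output a plane containing all three. Otherwise output any balanced survivor, or the origin if there is none. All of this takes time $\ell^{O(1)}$.

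\subsection{Proof of Theorem~\ref{thm:inner}}

We first show that the tests are valid, and then that they are powerful.

\begin{lemma}\label{lem:valid}
With probability at least $1-1/\ell$, there are at least three inliers and every correct candidate survives.
\end{lemma}

\begin{proof}
Fix four labels and condition on the at most $12$ observations that they use. This determines $\Gamma$. Suppose that $\Gamma$ is wide and that $\gamma_j$ is correct. Then $G$ and the functions $e_{ij}$ are determined too, while the remaining observations are still independent with their original laws. By (Z1),
\[
|a_{ij}-\ip{z_i,\theta}|\le2\ell^{-7/2}.
\]

We have $e_{ij}(a_{ij}+r)+e_{ij}(a_{ij}-r)=2$ for all $r$. By symmetry of the noise, $\E\,e_{ij}(a_{ij}+\bm\eta_i)=1$ for each remaining row $i\in G$. Since $|t_{i1}|\ge1/100$, the function $g_i$ is $O(1)$-Lipschitz. So $h_i$ is $O(\ell)$-Lipschitz, and so is $e_{ij}$, because $h_i\ge1$. It follows that $\E\,e_{ij}(\bm y_i)\le1+O(\ell^{-2})$, and
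\[
\E\,e^{\Lambda_j}\le(3/2)^{12}\big(1+O(\ell^{-2})\big)^\ell\le200.
\]
Thus $\Lambda_j>120L$ has conditional probability at most $200\,\ell^{-120}$.

Now suppose $j=0$. Each inlier in $G$ contributes at least $1/4$ to $\Phi$. At least $\ell/2-12$ rows of $G$ remain. By the Chernoff bound, fewer than $\alpha\ell/4$ of them are inliers with probability at most $e^{-\alpha\ell/20}$. This is at most $\ell^{-120}$ if $C_\eps$ is large. The same bound covers the event that there are fewer than three inliers in total.

A union bound over the at most $\ell^{112}$ quadruples of labels and the four positions proves the lemma.
\end{proof}

The next lemma holds for every vector of observations.

\begin{lemma}\label{lem:power}
A wide quadruple in which $\gamma_0$ and $\gamma_1$ are balanced rejects at least one of its members.
\end{lemma}

\begin{proof}
Fix $i\in G$ and drop the subscript $i$. Since $S_T-PS_T=g-P^Tg$, we have
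\[
h-Ph=g-\frac1\ell PS_\ell\ge g-\frac K\ell.
\]
Using $\log x\ge1-1/x$ and $K\le h\le3K$, we obtain for all $y$
\[
\sum_{j=0}^3\log e_j(y)\ge\frac{2(h(y)-Ph(y))}{h(y)}\ge\frac{2\phi(y-a_0)}{3K}-\frac{2\omega(y)}K-\frac2\ell.
\]
Summing over $i\in G$ gives
\begin{equation}\label{eq:sum}
\sum_{j=0}^3\Lambda_j\ge\frac{2\Phi}{3K}-\frac2K\sum_{i\in G}\omega_i(y_i)-2.
\end{equation}

Because $\gamma_0$ and $\gamma_1$ are balanced,
\[
\sum_{i=1}^\ell t_{i1}\big(\psi(y_i-a_{i0})-\psi(y_i-a_{i1})\big)\le2B\sqrt\ell\,\norm{\gamma_1-\gamma_0}=2B\sqrt\ell\,\rho_1.
\]
All terms on the left are nonnegative, as $\psi$ is nondecreasing. For $i\in G$, the term equals $t_{i1}^2\,\omega_i(y_i)\ge10^{-4}\rho_1^2\,\omega_i(y_i)$. Since $\rho_1\ge R\ge C_\eps/(\alpha\sqrt\ell)$, for large $C_\eps$ we get
\[
\sum_{i\in G}\omega_i(y_i)\le\frac{2\cdot10^4B\sqrt\ell}R\le\frac{\alpha\ell}{96}.
\]

If no member is rejected, then $\Phi\ge\alpha\ell/16$ and $\Lambda_j\le120L$ for all $j$. Then \eqref{eq:sum} gives $480L\ge\alpha\ell/(48K)-2$, so $\alpha\ell\lesssim KL$. On the other hand,
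\[
KL=C_1\Big(L+\frac{L^3}R\Big)\le\frac{C_1}{C_\eps}\Big(1+\frac{L^3}{\sqrt\ell}\Big)\alpha\ell\lesssim\frac{\alpha\ell}{C_\eps}.
\]
This is a contradiction when $C_\eps$ is large.
\end{proof}

\paragraph{Putting things together.}
On the event of Lemma~\ref{lem:valid} there is a correct survivor $\tilde\theta$.

Suppose that the algorithm outputs a plane. We claim that every survivor is within $R/L$ of it. If $\gamma_2$ is within $R/L$ of the line through $\gamma_0$ and $\gamma_1$, then so is every survivor. Otherwise, a survivor at distance at least $R/L$ from the plane would complete a wide quadruple of survivors, contradicting Lemma~\ref{lem:power}. Hence $\theta$ is within $R/L+\ell^{-4}\le2R/L$ of the plane. This proves the second assertion.

For the first assertion, symmetry and independence give $\E\norm{\sum_i\psi(\bm\eta_i)z_i}^2\le4\ell$. So this norm is at most $(B-1)\sqrt\ell$ except with probability $\eps/2$. Replacing $\theta$ by $\tilde\theta$ changes the sum by at most $4\ell\cdot\ell^{-4}$, so $\tilde\theta$ is then balanced. If the algorithm outputs a point, that point is within $R$ of $\tilde\theta$ and hence within $2R$ of $\theta$. The failure probability is at most $\eps/2+1/\ell\le\eps$. \qed

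\section{Regression in high dimensions}\label{sec:outer}

In this section we prove Theorem~\ref{thm:main}. Its constant $C$ is chosen after all the others.

\subsection{The design matrix}

Let $N=C_2d$ for a large integer constant $C_2$, and put $\ell=\lfloor n/(2N)\rfloor$ and $L=\log\ell$. By taking $C$ large we may assume that $\ell$ exceeds any given constant. Draw independent Gaussian matrices
\[
A_1,\dots,A_N\in\R^{3\times d},\qquad Z\in\R^{\ell\times3},\qquad W\in\R^{(n-N\ell)\times d}.
\]
Let $X_0\in\R^{n\times d}$ be obtained by stacking the \emph{blocks} $ZA_1,\dots,ZA_N$ and then $W$. Denote the rows of $W$ by $w_i$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:design}
There are positive absolute constants $c_0,c_1,c_2,\kappa,C_0,C_2$, with $\kappa C_2$ an integer, such that the following holds with probability at least $0.9$ when $n/d$ is large enough. The matrix $Z$ is regular, and:
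\begin{enumerate}
\item[(A1)] For every $V\in\R^{d\times3}$ with orthonormal columns, $\sigma_{\min}(A_bV)\ge c_0$ for at least $0.8N$ indices $b$.
\item[(A2)] For every unit vector $v$, we have $\sum_b\norm{A_bv}^2\le4N$, and any $\kappa N$ terms of this sum add up to at most $c_0^2N/20$.
\item[(W1)] For all orthonormal $u,u'$, at least $c_1n$ rows satisfy $\ip{w_i,u}\ge1$ and $|\ip{w_i,u'}|\le0.1$.
\item[(W2)] For every unit vector $v$, at most $d$ rows satisfy $|\ip{w_i,v}|>C_0\sqrt L$.
\item[(W3)] $\norm W^2\le4n$, and $\norm{(Wv)_S}\le0.9\norm{Wv}$ for all $v$ and all $|S|\le c_2n$.
\end{enumerate}
\end{lemma}

Fix matrices with these properties. From (W1), (W3), (A2) and (Z1),
\[
c_1n\cdot\Id\preceq W^\top W\preceq X_0^\top X_0\preceq12n\cdot\Id.
\]
Together with (W3), this shows that $X_0$ is $c_2n$-spread. The design of Theorem~\ref{thm:main} is
\[
X=X_0\,(X_0^\top X_0/n)^{-1/2}.
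\]
It has the same column span as $X_0$, and the change of parameters alters errors only by a constant factor. It therefore suffices to treat $\bm y=X_0\beta^*+\bm\eta$.

If $c_2n\ge C'd/\alpha^2$, we apply Theorem~\ref{thm:huber} to the rows of $W$ and are done. From now on we assume that $n\lesssim d/\alpha^2$.

\subsection{Decoding the blocks}

Block $b$ is a three-dimensional problem with design $Z$ and parameter $A_b\beta^*$. Run the algorithm of Theorem~\ref{thm:inner} on each block, with $\eps=(c_0/20)^2/1000$. Condition \eqref{eq:threshold} gives $\ell\ge\frac C{4C_2\alpha}\log\frac e\alpha$, which implies $\alpha\ell\ge C_\eps L$ for large $C$. Moreover,
\[
R^2=\max\Big\{1,\frac{C_\eps^2}{\alpha^2\ell}\Big\}\lesssim\frac d{\alpha^2n}.
\]
So our goal is to find $\beta^*$ to within $O(R)$.

Call an output \emph{wrong} if it is farther from $A_b\beta^*$ than Theorem~\ref{thm:inner} allows. By Markov's inequality, except with probability $0.001+\ell^{-1/2}$,
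\begin{equation}\label{eq:wrong}
\text{at most $(c_0/20)^2N$ points and at most $N/\sqrt\ell$ planes are wrong.}
\end{equation}
We assume \eqref{eq:wrong} below and distinguish two cases.

\subsection{When most blocks return points}

Suppose that the set $\mathcal B$ of blocks returning a point $\hat\theta_b$ has size at least $N/2$. Let $\hat\beta$ minimize the convex function $\sum_{b\in\mathcal B}\norm{A_b\beta-\hat\theta_b}$, and put $v=\hat\beta-\beta^*$.

Moving from $\beta^*$ to $\hat\beta$ increases each term that is not wrong by at least $\norm{A_bv}-4R$. It decreases each wrong term by at most $\norm{A_bv}$. By optimality, Cauchy--Schwarz, \eqref{eq:wrong} and (A2),
\[
\sum_{b\in\mathcal B}\norm{A_bv}\le4RN+2\sum_{b\in\mathcal B\text{ wrong}}\norm{A_bv}\le4RN+0.2\,c_0N\norm v.
\]
Applying (A1) to a three-dimensional space containing $v$ shows that the left side is at least $0.3\,c_0N\norm v$. Hence $\norm v\le40R/c_0$.

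\subsection{When most blocks return planes}

Now suppose that the set $\mathcal B$ of blocks returning a plane has size at least $N/2$. Write the plane of block $b$ as $\{x:\ip{\nu_b,x}=o_b\}$ with $\norm{\nu_b}=1$, and put $q_b=A_b^\top\nu_b$. Unless the plane is wrong,
\begin{equation}\label{eq:equation}
|\ip{q_b,\beta^*}-o_b|\le2R/L.
\end{equation}
Consider the seminorm
\[
p(v)=\frac1N\sum_{b\in\mathcal B}|\ip{q_b,v}|.
\]
It controls all but two directions, whatever the normals $\nu_b$ are.

\begin{lemma}\label{lem:two}
From the vectors $q_b$, one can compute in polynomial time a two-dimensional subspace $U\subseteq\R^d$ such that $\dist(v,U)\le C_3\,p(v)$ for all $v$. Here $C_3$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $f_1,f_2,f_3$ be orthonormal eigenvectors of $\sum_{b\in\mathcal B}q_bq_b^\top$ for its three smallest eigenvalues, in increasing order. Let $V$ be the matrix with these columns. By (A1), the three eigenvalues add up to
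\[
\sum_{b\in\mathcal B}\norm{V^\top A_b^\top\nu_b}^2\ge\sum_{b\in\mathcal B}\sigma_{\min}(A_bV)^2\ge0.3\,c_0^2N.
\]
So every unit vector $x$ orthogonal to $f_1$ and $f_2$ satisfies $\sum_{b\in\mathcal B}\ip{q_b,x}^2\ge c_0^2N/10$. By (A2), at least $c_0^2N/20$ of this sum remains after deleting its $\kappa N$ largest terms. Each remaining term has $|\ip{q_b,x}|\le p(x)/\kappa$. Thus $c_0^2N/20\le Np(x)^2/\kappa$, that is,
\begin{equation}\label{eq:perp}
p(x)\ge c_0\sqrt{\kappa/20}\,\norm x\qquad\text{whenever }x\perp f_1,f_2.
\end{equation}

Let $x_1$ minimize $p(x)$ subject to $\max\{|\ip{f_1,x}|,|\ip{f_2,x}|\}=1$. This takes two linear programs. After exchanging $f_1$ with $f_2$ and changing the sign of $x_1$ if necessary, we have $\ip{f_1,x_1}=1$. Let $x_2$ minimize $p(x)$ subject to $\ip{f_1,x}=0$ and $\ip{f_2,x}=1$. Set $U=\mathrm{span}(x_1,x_2)$.

Given $v$, put $v'=v-\ip{f_1,v}x_1$ and $v''=v'-\ip{f_2,v'}x_2$. The choice of $x_1$ gives $|\ip{f_1,v}|\,p(x_1)\le p(v)$, so $p(v')\le2p(v)$. Since $v'\perp f_1$, the choice of $x_2$ gives $p(v'')\le2p(v')$ in the same way. Finally, $v''\perp f_1,f_2$ and $v-v''\in U$. So \eqref{eq:perp} yields $\dist(v,U)\le\norm{v''}\lesssim p(v)$.
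\end{proof}

\paragraph{Two medians.}
Let $u_1,u_2$ be an orthonormal basis of $U$. Define sets of rows of $W$ by
\[
I_j=\{i:\ \ip{w_i,u_j}\ge1,\ |\ip{w_i,u_{3-j}}|\le0.1\},\qquad j=1,2.
\]
By (W1), $|I_j|\ge c_1n$. These sets depend only on the observations in the blocks, so they are independent of the noise in the rows of $W$. We have $\Pr(\bm\eta_i>1)=\Pr(\bm\eta_i<-1)\le(1-\alpha)/2$. By Hoeffding's inequality, except with probability $4e^{-c_1\alpha^2n/8}$,
\begin{equation}\label{eq:median}
\#\{i\in I_j:\pm\bm\eta_i>1\}\le\Big(\frac12-\frac\alpha4\Big)|I_j|\qquad\text{for both signs and }j=1,2.
\end{equation}
We assume this too.

For $\gamma\in\R^d$, let $s_j(\gamma)$ be the sign of the median of $(\ip{w_i,\gamma}-y_i)_{i\in I_j}$. Define
\[
F(\gamma)=s_1(\gamma)u_1+s_2(\gamma)u_2+\frac LN\sum_{b\in\mathcal B}\sign(\ip{q_b,\gamma}-o_b)\,q_b.
\]
By (A2), $\norm{F(\gamma)}\le\sqrt2+2L\le3L$. Outside a ball of radius $O(R)$, this vector field points away from $\beta^*$.

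\begin{lemma}\label{lem:field}
If $v=\gamma-\beta^*$ satisfies $\norm v\ge32R$, then $\ip{F(\gamma),v}\ge\norm v/4$.
\end{lemma}

\begin{proof}
If plane $b$ is not wrong, then \eqref{eq:equation} gives
\[
\sign(\ip{q_b,\gamma}-o_b)\ip{q_b,v}\ge|\ip{q_b,v}|-4R/L.
\]
By \eqref{eq:wrong}, (A2) and Cauchy--Schwarz, the wrong planes contribute at most $2\ell^{-1/4}\norm v$ to $p(v)$. Writing $v_j=\ip{u_j,v}$, we obtain for large $\ell$
\begin{align*}
\ip{F(\gamma),v}&\ge s_1v_1+s_2v_2+Lp(v)-4L\ell^{-1/4}\norm v-4R\\
&\ge s_1v_1+s_2v_2+Lp(v)-\norm v/4.
\end{align*}
If $Lp(v)\ge2\norm v$, we are done, since $|s_1v_1+s_2v_2|\le\sqrt2\,\norm v$.

Otherwise, by Lemma~\ref{lem:two}, the component $v^\perp$ of $v$ orthogonal to $U$ has norm at most $2C_3\norm v/L$. For large $\ell$ this has two consequences. First, $\max\{|v_1|,|v_2|\}\ge0.7\norm v$. Second, by (W2), all but $d$ rows of $W$ satisfy $|\ip{w_i,v^\perp}|\le\norm v/20$.

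Suppose that $v_j\ge\norm v/5$. Then all but $d$ rows $i\in I_j$ satisfy
\[
\ip{w_i,v}\ge\Big(\frac15-\frac1{10}-\frac1{20}\Big)\norm v>1,
\]
where we used $\norm v\ge32R\ge32$. Condition \eqref{eq:threshold} ensures that $d<\alpha|I_j|/4$. So by \eqref{eq:median}, more than half of the residuals $\ip{w_i,\gamma}-y_i=\ip{w_i,v}-\eta_i$ in $I_j$ are positive. Hence $s_j=1$. In the same way, $v_j\le-\norm v/5$ implies $s_j=-1$. Therefore $s_1v_1+s_2v_2\ge(0.7-0.2)\norm v$, and the lemma follows.
\end{proof}

\paragraph{Descent.}
We first bound $\norm{\beta^*}$ in terms of the data. By (A1), some block, depending only on $\beta^*$ and the design, has $\norm{A_b\beta^*}\ge c_0\norm{\beta^*}$. Except with probability $1/\ell$, it has three inliers. In that case (Z2) gives
\[
\norm{\beta^*}\le r_0:=2\ell^4(1+\norm y_\infty)/c_0.
\]

Start with $\gamma=0$ and $r=r_0$. While $r\ge64R$, update
\[
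\gamma\leftarrow\gamma-\frac r{72L^2}F(\gamma),\qquad r\leftarrow r\sqrt{1-\frac1{576L^2}}.
\]
We claim that $\norm{\gamma-\beta^*}\le r$ throughout. If the distance before a step lies in $[r/2,r]$, then Lemma~\ref{lem:field} applies, and the squared distance after the step is at most
\[
r^2-2\cdot\frac r{72L^2}\cdot\frac r8+\frac{9L^2r^2}{(72L^2)^2}=r^2\Big(1-\frac1{576L^2}\Big).
\]
If the distance is below $r/2$, then after the step it is at most $r/2+r/(24L)$, which is also below the new value of $r$.

The loop ends after $O(L^2\log(2+r_0))$ steps, and its output $\hat\beta=\gamma$ satisfies $\norm{\hat\beta-\beta^*}\le64R$.

\paragraph{Putting things together.}
In both cases $\norm{\hat\beta-\beta^*}^2\lesssim R^2\lesssim d/(\alpha^2n)$. The total failure probability is at most
\[
0.001+\ell^{-1/2}+\ell^{-1}+4e^{-c_1\alpha^2n/8}.
\]
By \eqref{eq:threshold}, this is at most $0.01$ for large $C$. Theorem~\ref{thm:main} follows. \qed

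\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
Take the $m\times d$ design of Theorem~\ref{thm:main}, multiply it by $\sqrt{n/m}$, and append $n-m$ zero rows. This is the padding used in \cite{Cd22}. The theorem estimates $\sqrt{n/m}\,\beta^*$ with squared error $O(d/(\alpha^2m))$. It therefore estimates $\beta^*$ with squared error $O(d/(\alpha^2n))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
There is a matrix $Q\in\R^{d'\times d}$, with $3\le d'\lesssim k'$, whose restricted isometry constant of order $2k$ is at most $1/3$ \cite{BDDW08}. Given a vector within distance $r$ of $Q\beta^*$, where $\beta^*$ is $k$-sparse, $\ell_1$ minimization recovers $\beta^*$ to within $O(r)$ \cite{Can08}. Let $X'$ be the $n\times d'$ design of Theorem~\ref{thm:main}, and use $X=X'Q$. First estimate $Q\beta^*$ by that theorem, and then apply $\ell_1$ minimization.
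\end{proof}

\section{Information-theoretic bounds}\label{sec:lower}

Theorem~\ref{thm:lower} follows from the next two lemmas, by applying the one that corresponds to the larger of its two terms. In both, $X$ is an arbitrary design with rows $x_i$ and $X^\top X=n\cdot\Id$. The first lemma adapts the geometric noise of \cite{Cd22} by scaling it separately in each row.

\begin{lemma}
If $n\le1/(36\alpha^2)$, then for every $r$ and every estimator there are $\beta^*$ and an $\alpha$-oblivious $\bm\eta$ such that $\norm{\hat\beta-\beta^*}>r$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
Fix $v$ with $\norm v>2r$. Let $\bm\eta_i=\ip{x_i,v}\bm\zeta_i$, where the $\bm\zeta_i$ are independent integers with $\Pr(\bm\zeta_i=k)$ proportional to $e^{-4\alpha|k|}$. Since $\alpha\le1/6$, we have $\Pr(\bm\zeta_i=0)=\tanh(2\alpha)\in[\alpha,2\alpha]$. So the noise is $\alpha$-oblivious.

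The Kullback--Leibler divergence between $\bm\zeta_i$ and $\bm\zeta_i+1$ is
\[
4\alpha\,\E\big(|\bm\zeta_i-1|-|\bm\zeta_i|\big)=4\alpha\,\Pr(\bm\zeta_i=0)\le8\alpha^2.
\]
By Pinsker's inequality, the laws of $\bm y$ under $\beta^*=0$ and $\beta^*=v$ are within $2\alpha\sqrt n\le1/3$ in total variation. No point is within $r$ of both parameters, so the two failure probabilities add up to at least $2/3$.
\end{proof}

The second lemma hides the inliers in Gaussian noise that is a large constant factor wider than $1/\alpha$.

\begin{lemma}
For every $M\ge1$ there is $c\in(0,1/4)$ such that the following holds. If $\alpha\le c$ and $n\le c\,\frac d\alpha\log\frac1\alpha$, then for every estimator there are $\beta^*$ and an $\alpha$-oblivious $\bm\eta$ such that $\norm{\hat\beta-\beta^*}^2>Md/(\alpha^2n)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Put $r^2=Md/(\alpha^2n)$ and $\tau=Ar$, and use the prior $\bm\beta\sim N(0,\frac{\tau^2}d\Id)$. Let $\bm v=\bm\beta-\bm\beta'$ be the difference of two independent samples. We choose the absolute constant $A\ge2$ so large that
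\begin{equation}\label{eq:smallball}
\Pr(\norm{\bm v}\le2r)\le(2e/A^2)^{d/2}\le e^{-20d}.
\end{equation}

\emph{The noise.} Let $H^2=170A^2M$. Call row $i$ \emph{long} if $\norm{x_i}^2\ge d/H^2$, and \emph{short} otherwise. For a short row, let $\sigma_i=1/(4\alpha)$ and $\bm\eta_i\sim N(0,\sigma_i^2)$. For a long row, let $\sigma_i=H/\alpha$, and draw $\bm\eta_i$ from
\[
(1-\alpha)\,N(0,\sigma_i^2)+\alpha\,\mathrm{Unif}[-1,1].
\]
All $\sigma_i$ are at least $1$, and the noise is $\alpha$-oblivious. Let $D(\beta)=\sum_i\ip{x_i,\beta}^2/\sigma_i^2$. Since $\sum_i\norm{x_i}^2=nd$,
\[
\E D(\bm\beta)\le\frac{17\tau^2\alpha^2n}{H^2}=\frac d{10}.
\]
So $D(\bm\beta)\le d$ with probability at least $0.9$.

\emph{Likelihood ratios.} Let $\mathcal L_\beta$ be the density of $X\beta+\bm\eta$ with respect to $\mathbb Q=\bigotimes_iN(0,\sigma_i^2)$. The quantity $\E_{\mathbb Q}\mathcal L_\beta\mathcal L_{\beta'}$ is a product over the rows. Fix a row, write $\vartheta=\ip{x_i,\beta}$, $\vartheta'=\ip{x_i,\beta'}$ and $\sigma=\sigma_i$, and expand the mixtures.
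\begin{itemize}
\item Two Gaussian components contribute $e^{\vartheta\vartheta'/\sigma^2}$.
\item A uniform component $\bm u$ at $\vartheta$ and a Gaussian component at $\vartheta'$ contribute
\[
\E\exp\Big(\frac{(\vartheta+\bm u)\vartheta'-\vartheta'^2/2}{\sigma^2}\Big)\le e^{\vartheta\vartheta'/\sigma^2}.
\]
Here we used $\E e^{s\bm u}\le e^{s^2/2}$ and $\sigma\ge1$. The opposite pairing is the same.
\item Two uniform components contribute at most $4\sigma e^{\vartheta^2/\sigma^2}\mathbf 1\{|\vartheta-\vartheta'|\le2\}$. This term has weight $\alpha^2$.
\end{itemize}
Let $J(v)$ be the number of long rows with $|\ip{x_i,v}|\le2$. Multiplying over the rows gives
\begin{equation}\label{eq:lr}
\E_{\mathbb Q}\mathcal L_\beta\mathcal L_{\beta'}\le\exp\big(D(\beta)+D(\beta')+4\alpha H\,J(\beta-\beta')\big).
\end{equation}

\emph{Coincidences.} For a long row, $\Pr(|\ip{x_i,\bm v}|\le2)\le2H/\tau$. With $\lambda=d/(H^2n)$,
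\[
\lambda\sum_{i\text{ long}}\frac{x_ix_i^\top}{\norm{x_i}^2}\preceq\frac1nX^\top X=\Id.
\]
Fact~\ref{fact:bl} therefore gives
\begin{equation}\label{eq:coinc}
\E e^{8\alpha HJ(\bm v)}\le\Big(1+\frac{2H}\tau e^{8H^3\alpha n/d}\Big)^{\lambda n}\le2^d.
\end{equation}
For the last step, note that $\lambda n\le d$, that $\tau^{-2}\le\alpha\log(1/\alpha)$, and that $e^{8H^3\alpha n/d}\le\alpha^{-1/4}$ for small $c$. So the second term in the parentheses is at most $1$ when $\alpha\le c$ and $c$ is small enough in terms of $M$.

\emph{Conclusion.} We may assume that the estimator is deterministic. Let $\pi$ be the probability that $D(\bm\beta)\le d$ and $\norm{\hat\beta(\bm y)-\bm\beta}\le r$. Then
\[
\pi=\E_{\bm y\sim\mathbb Q}\,\E_{\bm\beta}\Big[\mathcal L_{\bm\beta}(\bm y)\,\mathbf 1\{D(\bm\beta)\le d,\ \norm{\hat\beta(\bm y)-\bm\beta}\le r\}\Big].
\]
Apply Jensen's inequality to the outer expectation, and note that two parameters within $r$ of $\hat\beta(\bm y)$ are within $2r$ of each other. By \eqref{eq:lr}, Cauchy--Schwarz, \eqref{eq:smallball} and \eqref{eq:coinc},
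\[
\pi^2\le e^{2d}\,\E\Big[e^{4\alpha HJ(\bm v)}\mathbf 1\{\norm{\bm v}\le2r\}\Big]\le e^{2d}\,2^{d/2}\,e^{-10d}\le e^{-7}.
\]
The success probability, averaged over the prior, is at most $0.1+\pi<1/2$. Hence it is below $1/2$ for some $\beta^*$.
\end{proof}

\appendix
\section{Concentration bounds}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We use seven events, each of probability at least $0.99$. The first is that $Z$ is regular, which follows from Lemma~\ref{lem:regular}.

By Fact~\ref{fact:gauss} and a union bound, an $m\times d$ Gaussian matrix $G$ satisfies, with probability at least $0.99$,
\begin{equation}\label{eq:sub}
\norm{G_S}^2\lesssim d+|S|\log\frac{em}{|S|}\qquad\text{for all nonempty sets $S$ of rows}.
\end{equation}

\emph{Property (A1).} For fixed $V$, the matrix $A_bV$ is a $3\times3$ Gaussian matrix. Choose $c_0$ so that $\Pr(\sigma_{\min}(A_bV)\ge c_0)\ge0.9$. This event is determined by the signs of the seven principal minors of $V^\top A_b^\top A_bV-c_0^2\Id$. These are polynomials of degree at most six in the $3d$ entries of $V$. Fact~\ref{fact:vc} with $\delta=0.1$ gives (A1) if $C_2$ is large.

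\emph{Property (A2).} Stack the $A_b$ into a $3N\times d$ Gaussian matrix. Fact~\ref{fact:gauss} bounds its squared norm by $4N$ when $C_2$ is large. By \eqref{eq:sub}, any $\kappa N$ blocks have squared norm $O(d+\kappa N\log(e/\kappa))$. This is at most $c_0^2N/20$ if we take $1/\kappa$ to be a large integer and $C_2$ to be a large multiple of it.

\emph{Property (W1).} For orthonormal $u,u'$, a Gaussian row satisfies the two inequalities with a fixed positive probability, which we call $4c_1$. The inequalities are linear in the $2d$ entries of $(u,u')$, and $W$ has at least $n/2$ rows. Fact~\ref{fact:vc} with $\delta=2c_1$ gives (W1) when $n/d$ is large.

\emph{Properties (W2) and (W3).} Fact~\ref{fact:gauss} gives $\norm W^2\le4n$. Apply \eqref{eq:sub} to $W$. Any $d$ rows have squared norm $O(d\log(en/d))=O(dL)$, which gives (W2). Any $c_2n$ rows have squared norm $O(d+c_2n\log(e/c_2))$. This is at most $0.81\,c_1n$ when $c_2$ is small and $n/d$ is large. Since (W1) implies $\norm{Wv}^2\ge c_1n\norm v^2$, property (W3) follows.
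\end{proof}

\end{document}
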